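\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\spnewtheorem{nclaim}{Claim}{\itshape}{\rmfamily}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Uniform Bernstein-Type Bounds for Posteriors\\ in Exponential Families with Log-Concave Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This work proves a Vapnik--Chervonenkis theorem for posterior draws. Take any $d$-dimensional exponential family, any log-concave prior on its natural parameter, and any $n\geqslant2$ observations. Over a countable class of events of VC dimension $V\geqslant1$, the largest deviation of a probability from its posterior mean has expectation $O\big(\sqrt{V/n}+V\log^2(dn)\log(n)/n\big)$ and an upper tail of Bernstein type. For a fixed class, convergent predictive distributions and $d\leqslant\exp(n^{1/5})$, we also find all limit laws of the posterior process. They are exactly the centered laws that are more log-concave than the Brownian bridge.

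The main tool compares the posterior process with Gaussian processes, for any countable uniformly bounded class of functions, at the cost of a factor $\log d$. It is obtained by observing the parameter through Gaussian noise of decreasing size.
\end{abstract}

\section{Introduction}

\subsection{Background}

The beta distribution is the posterior law of the bias of a coin. Skorski~\cite{skorski} showed that $X\sim\mathsf{Beta}(\alpha,\beta)$ satisfies a Bernstein-type inequality
\begin{align}\label{eq:bernstein}
\PP\{X>\E[X]+\epsilon\}\leqslant\exp\left(-\frac{\epsilon^2}{2v+2c\epsilon}\right)
\end{align}
with $v=\Var[X]$ and $c=O(1/(\alpha+\beta))$. This posterior therefore concentrates like an empirical frequency based on $\alpha+\beta$ trials.

In practice a posterior has many parameters, and it is used to report many probabilities at once, as in a credible band. For empirical frequencies, the passage from one event to a class of events is made by the Vapnik--Chervonenkis theorem~\cite{vc}, Talagrand's inequality~\cite{talagrand,bousquet} and the uniform central limit theorem~\cite{vdvw}. Our goal is to prove these three results for posteriors, \emph{in models that may have far more parameters than observations}.

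Let $\mu$ be a nonzero $\sigma$-finite measure on $\cX$ and let $T:\cX\to\R^d$ be measurable. The associated exponential family is
\begin{align}
P_\theta(\dd x)=e^{\langle\theta,T(x)\rangle-\psi(\theta)}\mu(\dd x),\qquad \psi(\theta)\triangleq\log\int e^{\langle\theta,T\rangle}\dd\mu .
\end{align}

\begin{definition}[Strength]
A probability measure $\Pi$ on $\R^d$ has \emph{strength} $n>0$ if its density is $\rho=e^{-n\psi-W}\one_\Theta$, where $\Theta$ is an open convex set on which $\psi$ is finite and $W:\Theta\to\R$ is convex.
\end{definition}

By Bayes' formula, a log-concave prior density and any $n$ observations give a posterior of strength $n$. A conjugate prior~\cite{dy} with prior sample size $n_0$ gives strength $n_0+n$. In the logit parameter, $\mathsf{Beta}(\alpha,\beta)$ has strength $\alpha+\beta$. The setting includes log-linear, Ising and Gaussian graphical models with Gaussian, Laplace or convexly constrained uniform priors.

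Throughout, $\theta\sim\Pi$, the symbols $\E$ and $\PP$ refer to this draw, and $Qf$ means $\int f\,\dd Q$. The \emph{predictive distribution} is $\bar P\triangleq\E[P_\theta]$. We study the process $P_\theta-\bar P$. The data are fixed, and nothing is assumed about how they were generated.

\subsection{Contribution}

For every $\Pi$ of strength $n$ we obtain the following.
\begin{itemize}
\item \textbf{Uniform Bernstein inequality.} For $n\geqslant2$ and a countable class of VC dimension $V\geqslant1$, the supremum of $|P_\theta-\bar P|$ has mean $O(\sqrt{V/n})$ plus a term $O(V\log^2(dn)\log(n)/n)$, and it satisfies \eqref{eq:bernstein}.
\item \textbf{All limit laws.} Fix such a class, and assume that $d\leqslant\exp(n^{1/5})$ and that the predictive distributions converge. We determine the possible limits of $\sqrt n(P_\theta-\bar P)$. The Brownian bridge has the largest expected supremum among them, which gives the optimal asymptotic constant.
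\item \textbf{Gaussian comparison.} For any countable class of functions bounded by one, the expected supremum is $O((1+w\log(10d))/\sqrt n)$, where $w$ is the worst-case Gaussian width of the class.
\end{itemize}
We do not know whether the logarithms of $d$ can be removed.

\subsection{Related Work}

Earlier bounds treat special posteriors, or need assumptions on the truth and the dimension.
\begin{itemize}
\item For a single beta variable, exponential bounds are given in \cite{elder,marchal,skorski,henzi}. A single mean of a Dirichlet process is treated in \cite{belomestny,perrault}. Elder~\cite{elder} raised the single-query question for other conjugate priors.
\item For the Dirichlet process, uniform Bernstein--von Mises theorems are known; see Ray and van der Vaart~\cite{ray} and the references there. They use the representation of the process by independent atoms and weights. Proposition~\ref{prop:example} shows that the general case cannot be reduced to this one.
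\item Gaussian approximations of the whole posterior in exponential families, such as Ghosal's~\cite{ghosal}, require $d$ to be a small power of $n$. Castillo and Nickl~\cite{castillo} prove Donsker-type theorems for specific nonparametric priors and a smooth true density. Contraction rates in infinite-dimensional exponential families~\cite{dolera} also assume a regular truth. Non-Gaussian limits caused by constraints appear in \cite{bochkina}. These works give frequentist guarantees, which we do not: we say nothing about the distance from $\bar P$ to a true distribution.
\end{itemize}
The proofs borrow the following ideas.
\begin{itemize}
\item Deriving deviation bounds from the Pr\'ekopa--Leindler inequality is due to Maurey~\cite{maurey} and to Bobkov and Ledoux~\cite{bobkov}. Our variance bound \eqref{eq:var} is a form of the Brascamp--Lieb inequality~\cite{bl}. Bounds for one query come quickly from these methods, and we use them only as tools.
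\item Observing a log-concave vector through Gaussian noise is a version of Eldan's stochastic localization~\cite{eldan}. Eldan and Lehec~\cite{eldanlehec} used localization to compare norms of log-concave and Gaussian vectors. We apply it to the nonlinear map $\theta\mapsto P_\theta$, with a duality step in the spirit of Pisier's inequality~\cite{pisier,ivv}.
\end{itemize}

\subsection{Organization}

The results are stated in Section~\ref{sec:results}. Section~\ref{sec:prelim} collects the known facts that we use, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} closes with an open question.

\section{Results}\label{sec:results}

All sets and functions are measurable. The letter $C$ denotes an absolute constant that may change from line to line. The $Q$-Brownian bridge $\G_Q$ is the centered Gaussian process with covariance $Q(fg)-Qf\,Qg$. We identify a set with its indicator.

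\subsection{Uniform Bernstein-Type Concentration Bounds}

\begin{theorem}[Uniform Bernstein Inequality]\label{thm:main}
Let $\Pi$ have strength $n\geqslant2$ on $\R^d$, and let $\cA$ be a countable class of sets of VC dimension at most $V$, where $V\geqslant1$. Define
\begin{align}
Z\triangleq\sup_{A\in\cA}|P_\theta(A)-\bar P(A)|,\qquad \sigma^2\triangleq\sup_{A\in\cA}\bar P(A)(1-\bar P(A)).
\end{align}
Then
\begin{align}\label{eq:mean}
\E[Z]\leqslant C\sigma\sqrt{\frac{V\log(e/\sigma)}{n}}+C\,\frac{V\log^2(dn)\log n}{n},
\end{align}
where the first term is zero if $\sigma=0$. Moreover, for every $\epsilon>0$,
\begin{align}\label{eq:tail}
\PP\{Z>\E[Z]+\epsilon\}\leqslant\exp\left(-\frac{\epsilon^2}{2v+2c\epsilon}\right),\qquad v\triangleq\frac{\sigma^2+\E[Z]}{n},\quad c\triangleq\frac1n .
\end{align}
\end{theorem}

\begin{remark}[Role of the Dimension]
We get the classical rate $\E[Z]\leqslant C\sqrt{V/n}$ as soon as $V\log^4(dn)\log^2n\leqslant n$. For fixed $V$, the number of parameters may thus be exponential in a power of the sample size.
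\end{remark}

\begin{remark}[One Event Versus Many]
Suppose that $\cA$ has small bracketing numbers under $\bar P$, or that $\cX$ has only polynomially many points in $d$. Then single-query bounds and standard chaining already control $Z$. In general, concentration of single queries is not enough. Let $Q$ be the uniform distribution on a random line of a projective plane of order $q$. For every $f$, the variance of $Qf$ is $q/(q+1)^2$ times the variance of $f$ under the uniform distribution $\E[Q]$. The lines have VC dimension two, and yet the supremum of $Q-\E[Q]$ over lines tends to one as $q\to\infty$.
\end{remark}

\subsection{Limit Laws and Optimality}

A random vector $\xi$ is \emph{$s$-strongly log-concave} if the measure $e^{s|x|^2/2}\,\PP\{\xi\in\dd x\}$ has a log-concave density on some affine subspace, possibly a single point.

Fix a probability measure $P$ on $\cX$ and a countable VC class $\cA$. We call a process $\X$ indexed by $\cA$ \emph{more log-concave than $\G_P$} if every finite marginal $(\X(A_i))_{i\leqslant k}$ is distributed as $L\xi$. Here $\xi$ is some $1$-strongly log-concave vector, and $L$ is a matrix such that $LL^\top$ is the covariance of $(\G_P(A_i))_{i\leqslant k}$. Examples are $\G_P$, the zero process, and $\G_P$ conditioned on finitely many linear inequalities that hold with positive probability.

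For each integer $n\geqslant2$, take an exponential family on $\cX$ of dimension $d_n$, and a measure $\Pi_n$ of strength $n$ with predictive distribution $\bar P_n$. Call the sequence \emph{admissible} if
\begin{enumerate}[(i)]
\item $d_n\leqslant\exp(n^{1/5})$ for large $n$;
\item $\bar P_n(B)\to P(B)$ for every $B$ in the algebra generated by $\cA$, and the convergence is uniform over the sets $B=A\setminus A'$ with $A,A'\in\cA$.
\end{enumerate}
Put $\X_n\triangleq\sqrt n(P_\theta-\bar P_n)$ with $\theta\sim\Pi_n$.

\begin{theorem}[All Limit Laws]\label{thm:limit}
\begin{enumerate}[(a)]
\item For an admissible sequence, every subsequence of $\X_n$ has a further subsequence that converges weakly in $\ell^\infty(\cA)$ to a tight limit. Every such limit is centered and more log-concave than $\G_P$.
\item Every centered process that is more log-concave than $\G_P$ is the weak limit of $\X_n$ for some admissible sequence.
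\end{enumerate}
\end{theorem}

In particular, for admissible sequences a Bernstein--von Mises theorem for finite marginals implies the uniform one. We also obtain the best constant in the leading term of \eqref{eq:mean}.

\begin{corollary}[Optimal Constant]\label{cor:optimal}
Every admissible sequence satisfies
\begin{align}
\limsup_{n\to\infty}\ \E\Big[\sup_{A\in\cA}|\X_n(A)|\Big]\leqslant\E\Big[\sup_{A\in\cA}|\G_P(A)|\Big],
\end{align}
and equality holds for some admissible sequence.
\end{corollary}

\subsection{Two Inequalities for General Classes}

Theorem~\ref{thm:main} rests on two results that need no combinatorial assumption. The first is the core of the paper. Write $w(\cF,Q)\triangleq\E[\sup_{f\in\cF}|\G_Qf|]$.

\begin{theorem}[Gaussian Comparison]\label{thm:gauss}
Let $\Pi$ have strength $n>0$ on $\R^d$, and let $\cF$ be a countable class of functions with $|f|\leqslant1$. Let $w$ be the supremum of $w(\cF,Q)$ over all mixtures $Q$ of the measures $P_\theta$. Then
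\begin{align}
\E\Big[\sup_{f\in\cF}|P_\theta f-\bar Pf|\Big]\leqslant\frac{19\,w\log(10d)+2}{\sqrt n}.
\end{align}
\end{theorem}

The second controls deviations from the mean and does not involve $d$.

\begin{theorem}[Power Moments of Suprema]\label{thm:power}
Let $\Pi$ have strength $n>0$, and let $\cF$ be a countable class of functions with values in a common compact subinterval of $(-\infty,1)$. Then
\begin{align}\label{eq:power}
\log\E\Big[\big(1-\sup_{f\in\cF}P_\theta f\big)^{-n}\Big]\leqslant n\,\E\Big[\sup_{f\in\cF}P_\theta\log\frac1{1-f}\Big].
\end{align}
\end{theorem}

For one function and a Dirichlet distribution, \eqref{eq:power} is an equality, the Cifarelli--Regazzini identity~\cite{cifarelli}.

\begin{corollary}[Talagrand-Type Inequality]\label{cor:talagrand}
Let $\Pi$ have strength $n>0$, and let $\cF$ be countable and uniformly bounded, with $f\leqslant b$ for some $b>0$. Put $S=\sup_fP_\theta f$, $v=\E[\sup_fP_\theta f^2]/n$ and $c=b/n$. Then
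\begin{align}\label{eq:subgamma}
\log\E\big[e^{t(S-\E[S])}\big]\leqslant\frac{vt^2}{2(1-ct)},\qquad0\leqslant t<1/c .
\end{align}
In addition, every bounded $f$ satisfies
\begin{align}\label{eq:var}
\Var[P_\theta f]\leqslant\frac{\bar P(f-\bar Pf)^2}{n+1}.
\end{align}
\end{corollary}

\subsection{No Reduction to the Dirichlet Process}

The right side of \eqref{eq:var} is the variance of $Df$, where $D$ is the Dirichlet process with base measure $n\bar P$. One might hope to compare suprema of $P_\theta$ with those of $D$ and then quote known results. This fails for every constant factor, already for independent beta variables.

\begin{proposition}\label{prop:example}
Fix $n>0$. There are measures of strength $n$ for the product Bernoulli family on $\{0,1\}^d$, and classes $\cA$ of $d$ sets, such that as $d\to\infty$
\begin{align}
\E\Big[\sup_{\cA}|P_\theta-\bar P|\Big]\to1,\qquad\limsup\E\Big[\sup_{\cA}|D-\bar P|\Big]\leqslant\frac1{\sqrt{n+1}},
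\end{align}
and $w(\cA,\bar P)\log d\to0$.
\end{proposition}

The last property shows that $w$ cannot be replaced by $w(\cF,\bar P)$ in Theorem~\ref{thm:gauss}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Log-Concave Measures}

The Pr\'ekopa--Leindler inequality~\cite{prekopa,bl} states that if $0<t<1$ and nonnegative measurable functions satisfy $\varphi((1-t)x+ty)\geqslant\varphi_0(x)^{1-t}\varphi_1(y)^t$ for all $x,y$, then $\int\varphi\geqslant(\int\varphi_0)^{1-t}(\int\varphi_1)^t$. Hence marginals of log-concave functions are log-concave. Consequently, if $\xi$ is $s$-strongly log-concave and $OO^\top=I$, then so is $O\xi$.

A nonzero weak limit of finite log-concave measures has a log-concave density on an affine subspace~\cite{borell}. The same holds for vague limits of locally finite measures: multiply by $(1-|x|^2/R^2)_+$ and let $R\to\infty$.

\begin{lemma}[Harg\'e~\cite{harge}]\label{lem:harge}
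Let $\xi$ be $s$-strongly log-concave and let $\gamma$ be a standard Gaussian vector. Then $\E[\Phi(\xi-\E[\xi])]\leqslant\E[\Phi(\gamma/\sqrt s)]$ for every convex $\Phi$. In particular, the covariance of $\xi$ is at most $I/s$.
\end{lemma}
If $\xi$ lives on an affine subspace, one applies Harg\'e's theorem there and then Jensen's inequality.

A random vector is \emph{isotropic} if it has mean zero and identity covariance. An isotropic log-concave variable on the line has density at most $1$ and is nonnegative with probability at least $1/e$~\cite[Section~5]{lv}. So for isotropic log-concave $\theta$ and a unit vector $u$,
\begin{align}\label{eq:halfspace}
\PP\{\langle u,\theta\rangle\geqslant1/4\}\geqslant1/e-1/4>1/10 .
\end{align}
Finally, if $\theta$ has the log-concave density $e^{-U}$ on $\R^d$, then
\begin{align}\label{eq:entropy}
\E[U(\theta)]\leqslant\inf U+d .
\end{align}
Indeed, for any $z$ with $U(z)<\infty$ and $0<t<1$, convexity and Jensen's inequality give $1=t^d\int e^{-U((1-t)z+tx)}\dd x\geqslant t^de^{(1-t)(\E[U]-U(z))}$. It remains to let $t\to1$.

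\subsection{Observation Through Gaussian Noise}\label{sec:noise}

Let $\theta$ have a log-concave density $\rho$, let $\mathsf B$ be an independent Brownian motion in $\R^d$, and put $Y_s=s\theta+\mathsf B_s$. Denote by $\E_s$, $\Var_s$ and $\Cov_s$ the conditional mean, variance and covariance given $(Y_r)_{r\leqslant s}$. The conditional law $\Pi_s$ of $\theta$ has density proportional to
\begin{align}\label{eq:tilt}
e^{\langle Y_s,x\rangle-s|x|^2/2}\rho(x).
\end{align}
For bounded $\varphi=\varphi(\theta)$, the filtering equation~\cite{fkk} reads $\dd\E_s[\varphi]=\langle\Cov_s[\theta,\varphi],\dd\tilde{\mathsf B}_s\rangle$, where $\tilde{\mathsf B}$ is a Brownian motion in the filtration of $Y$. By It\^o's isometry, for bounded $\varphi$ and $\chi$,
\begin{align}\label{eq:ito}
\E\big[\E_s[\varphi]\,\E_s[\chi]\big]=\E[\varphi]\,\E[\chi]+\int_0^s\E\big[\langle\Cov_r[\theta,\varphi],\Cov_r[\theta,\chi]\rangle\big]\dd r .
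\end{align}

\subsection{Maximal Inequalities}

The following facts can be found in \cite{blm,vdvw}. Choosing $t=\epsilon/(v+c\epsilon)$ in Markov's inequality turns \eqref{eq:subgamma} into the tail bound \eqref{eq:bernstein}. If $N$ centered variables each satisfy \eqref{eq:subgamma}, then their maximum has mean at most
\begin{align}\label{eq:max}
\sqrt{2v\log N}+c\log N .
\end{align}
The Sudakov--Fernique inequality states that centered Gaussian vectors with $\E[(g_i-g_j)^2]\leqslant\E[(g_i'-g_j')^2]$ for all $i,j$ satisfy $\E[\max g_i]\leqslant\E[\max g_i']$.

Let $\cA$ have VC dimension at most $V$, where $V\geqslant1$. Adding to $\cA$ all complements, differences and symmetric differences of its members keeps the dimension below $CV$. For every probability measure $Q$ and $0<\eta\leqslant1$, the class $\cA$ contains an $\eta$-net of size at most $(e/\eta)^{CV}$ for the distance $Q(A\triangle A')$~\cite{haussler}. Dudley's entropy bound then gives
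\begin{align}\label{eq:dudley}
w(\cA,Q)\leqslant C\sqrt V\,\omega\Big(\sup_{A\in\cA}Q(A)\Big),\qquad\omega(q)\triangleq\sqrt{q\log(e/q)} .
\end{align}
The function $\omega$ is increasing and concave on $[0,1]$.

\section{Proofs}\label{sec:proofs}

We first prove Theorem~\ref{thm:power}. It supplies the variance bound \eqref{eq:var}, which we apply to the conditional laws $\Pi_s$ to get Theorem~\ref{thm:gauss}. Together these give Theorem~\ref{thm:main}, which in turn provides the compactness in Theorem~\ref{thm:limit}. Below, $p_\theta$ is the $\mu$-density of $P_\theta$.

\subsection{Proof of Theorem~\ref{thm:power} and Corollary~\ref{cor:talagrand}}

Fix $0<t<1$ and put $r=t/(1-t)$. For $\theta,\theta'\in\Theta$ let $\theta_t=(1-t)\theta+t\theta'$. By the definition of the family,
\begin{align}\label{eq:affinity}
\int p_\theta^{1-t}p_{\theta'}^{t}\,\dd\mu=\exp\big(\psi(\theta_t)-(1-t)\psi(\theta)-t\psi(\theta')\big).
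\end{align}
For each $f\in\cF$, H\"older's inequality bounds this integral by
\[
\big(P_\theta(1-f)^{-r}\big)^{1-t}\big(P_{\theta'}(1-f)\big)^t .
\]
It is therefore at most $H(\theta)^{1-t}h(\theta')^t$, where
\begin{align}
H(\theta)\triangleq\sup_fP_\theta(1-f)^{-r},\qquad h(\theta)\triangleq1-\sup_fP_\theta f .
\end{align}
Together with \eqref{eq:affinity} and the convexity of $W$, this gives
\begin{align}
\rho(\theta_t)\geqslant\big(\rho(\theta)H(\theta)^{-n}\big)^{1-t}\big(\rho(\theta')h(\theta')^{-n}\big)^t .
\end{align}
The Pr\'ekopa--Leindler inequality yields $\E[H^{-n}]^{1-t}\,\E[h^{-n}]^t\leqslant1$. By Jensen's inequality and $\log x\leqslant x-1$,
\begin{align}
\log\E[h^{-n}]\leqslant\frac nr\,\E[\log H]\leqslant n\,\E\Big[\sup_fP_\theta\frac{(1-f)^{-r}-1}{r}\Big].
\end{align}
As $r\to0$, the last fraction tends to $-\log(1-f)$ uniformly in $f$ and $x$. This proves \eqref{eq:power}.

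For \eqref{eq:subgamma}, apply \eqref{eq:power} to the functions $tf/n$. On the left side use $e^{tS}\leqslant(1-tS/n)^{-n}$. On the right side use
\begin{align}
-\log(1-x)\leqslant x+\frac{x^2}{2(1-ct)},\qquad x\leqslant ct<1 .
\end{align}
For \eqref{eq:var}, assume $\bar Pf=0$ and apply \eqref{eq:power} to the single function $\lambda f$. As $\lambda\to0$, the left side is $\frac12n(n+1)\lambda^2\,\Var[P_\theta f]+O(\lambda^3)$ and the right side is $\frac12n\lambda^2\bar Pf^2+O(\lambda^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

An invertible affine change of $\theta$ can be absorbed into $T$ and $\mu$, and it preserves the strength. We may thus assume that $\theta$ is isotropic. Use the notation of Section~\ref{sec:noise}, and put
\begin{align}
a_s\triangleq\E_s[\theta],\qquad\Sigma_s\triangleq\Cov_s[\theta,\theta],\qquad\bar P_s\triangleq\E_s[P_\theta].
\end{align}
By \eqref{eq:tilt}, the measure $\Pi_s$ \emph{has strength $n$ and is $s$-strongly log-concave}. Its predictive distribution is $\bar P_s$.

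We prove that for every finite class $\cF$ with $|f|\leqslant1$ and every $0<\delta\leqslant1$,
\begin{align}\label{eq:refined}
\E\Big[\sup_{f\in\cF}|P_\theta f-\bar Pf|\Big]\leqslant\frac1{\sqrt n}\Big(19\log\frac{10d}{\delta}\cdot\sup_{s>0}\E[w(\cF,\bar P_s)]+2\delta\Big).
\end{align}
The theorem follows by taking $\delta=1$ and using monotone convergence.

The plan is to follow the maximizing function while the noise decreases. Each doubling of $s$ costs one Gaussian width, and only $O(\log(10d/\delta))$ doublings matter.

List $\cF\cup(-\cF)$ as $f_1,\dots,f_N$ and put $F_i=P_\theta f_i-\bar Pf_i$. Let $\chi_i=\chi_i(\theta)$ be the indicator that $i$ is the smallest index maximizing $F_i$. The left side of \eqref{eq:refined} is $\E[\sum_i\chi_iF_i]$. Define
\begin{align}
u(s)\triangleq\sum_i\E\big[\chi_i\,\E_s[F_i]\big]=\sum_i\E\big[\E_s[\chi_i]\,\E_s[F_i]\big].
\end{align}
Then $u(0)=0$, and $u$ is absolutely continuous by \eqref{eq:ito}.

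\begin{nclaim}[Cost of one scale]\label{claim:speed}
For almost every $s>0$,
\begin{align}
u'(s)\leqslant\frac1{\sqrt n}\min\Big\{d,\ \frac{\E[w(\cF,\bar P_s)]}{s}\Big\}.
\end{align}
\end{nclaim}

\begin{proof}
Let $b_i=\Cov_s[\theta,F_i]\in\R^d$. Since $\Cov_s[\theta,\chi_i]=\E_s[\chi_i(\theta-a_s)]$, identity \eqref{eq:ito} gives
\begin{align}\label{eq:dual}
u'(s)=\E\Big[\E_s\Big[\sum_i\chi_i\langle b_i,\theta-a_s\rangle\Big]\Big]\leqslant\E\Big[\E_s\Big[\max_i\langle b_i,\theta-a_s\rangle\Big]\Big].
\end{align}
Given $Y_s$, the vectors $b_i$ are fixed, so this is a maximum of \emph{linear} functions of $\theta$. For bounded $g$, the Cauchy--Schwarz inequality and \eqref{eq:var}, applied to $\Pi_s$, give
\begin{align}\label{eq:cs}
|\Cov_s[\theta,P_\theta g]|^2\leqslant\|\Sigma_s\|_{\mathrm{op}}\Var_s[P_\theta g]\leqslant\frac{\|\Sigma_s\|_{\mathrm{op}}}{n}\,\bar P_s(g-\bar P_sg)^2 .
\end{align}

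Taking $g=f_i$ shows that $|b_i|^2\leqslant\tr\Sigma_s/n$. Also $\E_s[|\theta-a_s|]\leqslant(\tr\Sigma_s)^{1/2}$. Hence \eqref{eq:dual} is at most $\E[\tr\Sigma_s]/\sqrt n\leqslant d/\sqrt n$, which is the first bound.

For the second, fix $Y_s$ and let $\E_\gamma$ denote the mean over a standard Gaussian vector $\gamma$. Lemma~\ref{lem:harge} gives $\|\Sigma_s\|_{\mathrm{op}}\leqslant1/s$ and
\begin{align}
\E_s\Big[\max_i\langle b_i,\theta-a_s\rangle\Big]\leqslant\frac1{\sqrt s}\,\E_\gamma\Big[\max_i\langle b_i,\gamma\rangle\Big].
\end{align}
By \eqref{eq:cs} with $g=f_i-f_j$, the quantity $|b_i-b_j|^2$ is at most $1/(sn)$ times the variance of $\G_{\bar P_s}f_i-\G_{\bar P_s}f_j$. The Sudakov--Fernique inequality now gives $\E_\gamma[\max_i\langle b_i,\gamma\rangle]\leqslant w(\cF,\bar P_s)/\sqrt{sn}$. \qed
\end{proof}

Next we show that a precision polynomial in $d$ determines $P_\theta$. Let $\TV$ be the total variation distance, normalized so that $|Qf-Q'f|\leqslant2\,\TV(Q,Q')$ when $|f|\leqslant1$.

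\begin{nclaim}[Number of scales]\label{claim:horizon}
Put $\kappa=\delta^2/(72d)$ and $s_1=50d^5/\kappa^9$. Given $Y_{s_1}$, let $\theta'$ be a conditionally independent copy of $\theta$. Then
\begin{align}
\E[\TV(P_\theta,P_{\theta'})]\leqslant\frac{\delta}{2\sqrt n}.
\end{align}
\end{nclaim}

\begin{proof}
Write $\rho=e^{-U}$, with $U=+\infty$ outside $\Theta$, and put
\begin{align}
\Delta\triangleq\frac{U(\theta)+U(\theta')}2-U\Big(\frac{\theta+\theta'}2\Big)\geqslant0 .
\end{align}
By \eqref{eq:affinity} and the convexity of $W$, we have $\int\sqrt{p_\theta p_{\theta'}}\,\dd\mu\geqslant e^{-\Delta/n}$. Hence
\begin{align}\label{eq:tv}
\TV(P_\theta,P_{\theta'})^2\leqslant1-\Big(\int\sqrt{p_\theta p_{\theta'}}\,\dd\mu\Big)^2\leqslant\frac{2\Delta}n .
\end{align}
Both $\theta$ and $\theta'$ have law $\Pi$, so $\E[\Delta]\leqslant d$ by \eqref{eq:entropy}. We show that $\Delta\leqslant\kappa$ with probability at least $1-4\kappa$.

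Let $\Lambda=d/\kappa$ and $K=\{U\leqslant\inf U+\Lambda\}$. This set is convex, and $\Pi(K)\geqslant1-\kappa$ by \eqref{eq:entropy} and Markov's inequality. It contains every $z$ with $|z|<1/4$. Otherwise a hyperplane separating $z$ from $K$ would contradict \eqref{eq:halfspace}.

Let $\eta=\kappa^2/d$ and $K'=(1-\eta)K$. For $x\in K$, convexity gives $U((1-\eta)x)\leqslant U(x)+\eta\Lambda=U(x)+\kappa$. Therefore
\begin{align}
\Pi(K')\geqslant(1-\eta)^de^{-\kappa}\,\Pi(K)\geqslant1-3\kappa .
\end{align}
For $x\in K'$, the closed ball of radius $\eta/5$ around $x$ lies in $K$, where $U$ varies by at most $\Lambda$. By convexity,
\begin{align}
|U(x+z)-U(x)|\leqslant5\Lambda|z|/\eta,\qquad|z|\leqslant\eta/5 .
\end{align}
Put $r=\kappa^4/(5d^2)\leqslant\eta/5$. If $\theta\in K'$ and $|\theta-\theta'|\leqslant r$, then $\Delta\leqslant5\Lambda r/\eta=\kappa$. Since $\E[|\theta-\theta'|^2]=2\,\E[\tr\Sigma_{s_1}]\leqslant2d/s_1=\kappa r^2$, these two conditions hold together with probability at least $1-4\kappa$.

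The Cauchy--Schwarz inequality now gives $\E[\sqrt\Delta]\leqslant\sqrt\kappa+\sqrt{4\kappa d}\leqslant3\sqrt{\kappa d}$. By \eqref{eq:tv}, $\E[\TV(P_\theta,P_{\theta'})]\leqslant3\sqrt{2\kappa d/n}=\delta/(2\sqrt n)$. \qed
\end{proof}

By conditional independence and Claim~\ref{claim:horizon},
\begin{align}
\E\Big[\sum_i\chi_iF_i\Big]-u(s_1)=\E\Big[\sum_i\chi_i(\theta)\,(P_\theta f_i-P_{\theta'}f_i)\Big]\leqslant\frac\delta{\sqrt n}.
\end{align}
Put $s_0=\delta/d$. Integrate the first bound of Claim~\ref{claim:speed} over $[0,s_0]$ and the second over $[s_0,s_1]$. This gives
\begin{align}
u(s_1)\leqslant\frac1{\sqrt n}\Big(\delta+\log\frac{s_1}{s_0}\cdot\sup_{s>0}\E[w(\cF,\bar P_s)]\Big).
\end{align}
Since $s_1/s_0=50\cdot72^9\,d^{15}\delta^{-19}\leqslant(10d/\delta)^{19}$, we obtain \eqref{eq:refined}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For \eqref{eq:tail}, apply Corollary~\ref{cor:talagrand} with $b=1$ to the functions $\pm(\one_A-p)$, where $p=\bar P(A)$. The identity
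\begin{align}
(\one_A-p)^2=p(1-p)+(1-2p)(\one_A-p)
\end{align}
shows that $\E[\sup_fP_\theta f^2]\leqslant\sigma^2+\E[Z]$, and \eqref{eq:tail} follows.

For \eqref{eq:mean} we may assume that $\cA$ is finite, by monotone convergence. We use \eqref{eq:refined} only for sets of very small predictive probability. This keeps the dimension out of the leading term.

\begin{nclaim}[Small sets]\label{claim:small}
Let $\mathcal R$ be a finite class of VC dimension at most $V$ with $\bar P(B)\leqslant1/n$ for all $B\in\mathcal R$. Then
\begin{align}
m\triangleq\E\Big[\sup_{B\in\mathcal R}P_\theta(B)\Big]\leqslant C\,\frac{V\log^2(dn)\log n}{n}.
\end{align}
\end{nclaim}

\begin{proof}
By Jensen's inequality, $\E[\sup_B\bar P_s(B)]\leqslant m$ for every $s$. So \eqref{eq:dudley} and the concavity of $\omega$ give $\E[w(\mathcal R,\bar P_s)]\leqslant C\sqrt V\,\omega(m)$. Now \eqref{eq:refined} with $\delta=n^{-1/2}$ yields
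\begin{align}
m\leqslant\frac3n+C\log(dn)\sqrt{\frac{Vm\log(e/m)}n}.
\end{align}
If $m\leqslant6/n$ we are done. Otherwise $3/n<m/2$ and $\log(e/m)\leqslant\log n$, and solving for $m$ proves the claim. \qed
\end{proof}

If $\sigma=0$, then $Z=0$ almost surely, so let $\sigma>0$. Replace each set with $\bar P(A)>1/2$ by its complement, and add the empty set. This changes neither $Z$ nor $\sigma$, and keeps the VC dimension below $CV$. Now $\bar P(A)\leqslant2\sigma^2$ for all $A\in\cA$.

Let $j_0$ be the largest integer with $2^{-j_0}\geqslant2\sigma^2$, and let $J=\lceil\log_2n\rceil$. If $j_0\geqslant J$, then Claim~\ref{claim:small} applies to $\cA$ and proves \eqref{eq:mean}. Otherwise, choose maps $\pi_j:\cA\to\cA$ for $j_0\leqslant j\leqslant J$ such that $\pi_{j_0}A=\emptyset$, the map $\pi_j$ takes at most $e^{CVj}$ values, and $\bar P(A\triangle\pi_jA)\leqslant2^{-j}$. Write
\begin{align}\label{eq:chain}
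\one_A=\sum_{j=j_0+1}^J(\one_{\pi_jA}-\one_{\pi_{j-1}A})+(\one_A-\one_{\pi_JA}).
\end{align}
The $j$-th summand ranges over at most $e^{CVj}$ functions $g$, each with $\bar Pg^2\leqslant3\cdot2^{-j}$ and $|g-\bar Pg|\leqslant2$. Apply Corollary~\ref{cor:talagrand} to each function $\pm(g-\bar Pg)$ separately. It gives \eqref{eq:subgamma} with $v\leqslant3\cdot2^{-j}/n$ and $c=2/n$. By \eqref{eq:max}, the sum in \eqref{eq:chain} contributes to $\E[Z]$ at most
\begin{align}
C\sum_{j=j_0+1}^J\Big(\sqrt{\frac{Vj2^{-j}}n}+\frac{Vj}n\Big)\leqslant C\sigma\sqrt{\frac{V\log(e/\sigma)}n}+C\,\frac{V\log^2n}n .
\end{align}
For the last term of \eqref{eq:chain} we have
\begin{align}
|(P_\theta-\bar P)(\one_A-\one_{\pi_JA})|\leqslant P_\theta(A\triangle\pi_JA)+1/n .
\end{align}
The sets $A\triangle\pi_JA$ form a class of VC dimension at most $CV$, to which Claim~\ref{claim:small} applies. This proves \eqref{eq:mean}. \qed

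\subsection{Proof of Theorem~\ref{thm:limit} and Corollary~\ref{cor:optimal}}

We start with compactness. We have $\X_n(A)-\X_n(A')=\X_n(A\setminus A')-\X_n(A'\setminus A)$. For $0<\eta\leqslant1$, apply \eqref{eq:mean} to the class of sets $A\setminus A'$ with $P(A\triangle A')\leqslant\eta$. By (ii), its parameter $\sigma^2$ has upper limit at most $\eta$. By (i), the second term of \eqref{eq:mean} is $o(n^{-1/2})$. With $V\geqslant1$ a bound for the VC dimension of $\cA$, we get
\begin{align}\label{eq:equi}
\limsup_{n\to\infty}\ \E\Big[\sup_{P(A\triangle A')\leqslant\eta}|\X_n(A)-\X_n(A')|\Big]\leqslant C\sqrt V\,\omega(\eta).
\end{align}
The class $\cA$ is countable and totally bounded for $P(A\triangle A')$, and $\E[\X_n(A)^2]\leqslant1/4$ by \eqref{eq:var}. Every subsequence therefore has a further subsequence along which all finite marginals converge. By \eqref{eq:equi} and \cite[Theorems~1.5.4 and~1.5.7]{vdvw}, $\X_n$ then converges weakly in $\ell^\infty(\cA)$ to a tight limit. The limit is centered, by uniform integrability.

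To identify the limit we use an exact property of finite partitions.

\begin{nclaim}[Smoothed cell probabilities]\label{claim:cells}
Let $\Pi$ have strength $n$, and let $B_1,\dots,B_N$ be a partition of $\cX$ into sets of positive $\mu$-measure. Let $R\sim\mathsf{Gamma}(n,1)$ and standard exponential variables $E_1,\dots,E_N$ be independent of each other and of $\theta$. Put $G_i=R\,P_\theta(B_i)+E_i$. Then $(\log G_i)_{i\leqslant N}$ has a density of the form $\exp(-\sum_ie^{y_i})\,\ell(y)$ with $\ell$ log-concave.
\end{nclaim}

\begin{proof}
The functions $\psi_i(\theta)=\log\int_{B_i}e^{\langle\theta,T\rangle}\dd\mu$ are convex, by H\"older's inequality. Put $\tau=\log R-\psi(\theta)$, so that $R\,P_\theta(B_i)=e^{\tau+\psi_i(\theta)}$. On $\Theta\times\R$, the density of $(\theta,\tau)$ is proportional to
\begin{align}
e^{-n\psi(\theta)-W(\theta)}R^ne^{-R}=e^{n\tau-W(\theta)}\exp\Big(-\sum_ie^{\tau+\psi_i(\theta)}\Big).
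\end{align}
Given $(\theta,\tau)$, the variables $\log G_i$ are independent, with densities
\begin{align}
\exp\big(y_i-e^{y_i}+e^{\tau+\psi_i(\theta)}\big)\,\one\{y_i>\tau+\psi_i(\theta)\}.
\end{align}
In the product, the terms $e^{\tau+\psi_i(\theta)}$ cancel. The joint density is thus proportional to $\exp(-\sum_ie^{y_i})$ times
\begin{align}
e^{n\tau-W(\theta)+\sum_iy_i}\ \one\{\theta\in\Theta,\ \tau+\psi_i(\theta)<y_i\text{ for all }i\}.
\end{align}
This function is log-concave in $(\theta,\tau,y)$, so its integral over $(\theta,\tau)$ is log-concave in $y$. \qed
\end{proof}

\underline{Part (a).} Fix $A_1,\dots,A_k\in\cA$ and let $B_1,\dots,B_N$ be the partition they generate. If $P(B_i)=0$, then $\X_n(B_i)\to0$ in probability, by \eqref{eq:var}. After merging such cells with a cell of positive probability, we may assume that $p_i\triangleq P(B_i)>0$ for all $i$.

Apply Claim~\ref{claim:cells} to $\Pi_n$ for large $n$. Put $n_i=n\bar P_n(B_i)\sim np_i$ and $\xi_{n,i}=\sqrt{n_i}\log(G_i/n_i)$. The claim shows that the measure $e^{q_n(x)}\,\PP\{\xi_n\in\dd x\}$ is log-concave, where
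\begin{align}
q_n(x)\triangleq\sum_in_i\Big(e^{x_i/\sqrt{n_i}}-1-\frac{x_i}{\sqrt{n_i}}\Big)\longrightarrow\frac{|x|^2}2
\end{align}
uniformly on compact sets. Further,
\begin{align}
\frac{G_i-n_i}{\sqrt n}=\X_n(B_i)+P_\theta(B_i)\,\frac{R-n}{\sqrt n}+\frac{E_i}{\sqrt n}
\end{align}
is bounded in probability, and $P_\theta(B_i)\to p_i$ in probability. Expanding the logarithm gives
\begin{align}\label{eq:xi}
\sqrt{p_i}\,\xi_{n,i}=\X_n(B_i)+p_i\,\frac{R-n}{\sqrt n}+o_{\PP}(1).
\end{align}
In particular $\xi_n$ is tight. Pass to a subsequence along which it converges in law to $\xi$. The measures $e^{q_n(x)}\,\PP\{\xi_n\in\dd x\}$ converge vaguely to $e^{|x|^2/2}\,\PP\{\xi\in\dd x\}$, so $\xi$ is $1$-strongly log-concave.

Since $\sum_i\X_n(B_i)=0$, summing \eqref{eq:xi} over $i$ lets us eliminate $R$:
\begin{align}
\X_n(B_i)=\sqrt{p_i}\,\xi_{n,i}-p_i\sum_j\sqrt{p_j}\,\xi_{n,j}+o_{\PP}(1).
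\end{align}
The right side tends in law to $L\xi$, where $LL^\top=\operatorname{diag}(p)-pp^\top$ is the covariance of $(\G_P(B_i))_i$. Adding up the cells of each $A_j$ finishes part (a).

\underline{Part (b).} Let $\X$ be centered and more log-concave than $\G_P$. Enumerate $\cA$ as $A_1,A_2,\dots$, with repetitions if it is finite, and fix $k$. Let $T=(T_1,\dots,T_r)$ be an $L^2(P)$-orthonormal basis of the span of the functions $\one_{A_i}-P(A_i)$, $i\leqslant k$, chosen among their linear combinations. If $r=0$, the marginal of $\X$ vanishes and the constant family $P_\theta=P$ reproduces it, so let $r\geqslant1$.

Write $(\one_{A_i}-P(A_i))_{i\leqslant k}=MT$ in $L^2(P)$, where the matrix $M$ has rank $r$. By assumption, $(\X(A_i))_{i\leqslant k}$ is distributed as $L\xi$ with $LL^\top=MM^\top$. The matrix $O=(M^\top M)^{-1}M^\top L$ satisfies $OO^\top=I$ and $MO=L$. So the marginal is distributed as $M\zeta$, where $\zeta=O\xi$ is centered and $1$-strongly log-concave in $\R^r$.

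For $m\geqslant2$, take $\sqrt{1-1/m}\,\zeta+\gamma/\sqrt m$ with an independent standard Gaussian vector $\gamma$. Condition it to lie in the open ball of radius $m$, and multiply it by $1-1/m$. The resulting vector $\zeta_m$ has a density on a ball and is $\lambda_m$-strongly log-concave, with $\lambda_m=(1-1/m)^{-2}>1$. As $m\to\infty$, $\zeta_m\to\zeta$ in law and $\E[\zeta_m]\to0$.

Use the exponential family with base measure $P$ and statistic $T$, and let $\theta=\zeta_m/\sqrt n$ with $m$ fixed. Since $\nabla^2\psi(0)=I$, the function $\lambda_m|\theta|^2/2-\psi(\theta)$ is convex on the support of $\theta$ for large $n$. The law of $\theta$ then has strength $n$. As $T$ is bounded, $\TV(\bar P_n,P)\to0$ and
\begin{align}
P_\theta(A_i)=P(A_i)+(M\theta)_i+O(1/n).
\end{align}
Hence $(\X_n(A_i))_{i\leqslant k}$ converges in law to $M(\zeta_m-\E[\zeta_m])$.

For each $k$, choose $m$ and then a threshold $\nu_k>\nu_{k-1}$ with the following properties for all $n\geqslant\nu_k$: the construction has strength $n$, $k\leqslant\exp(n^{1/5})$, $\TV(\bar P_n,P)\leqslant1/k$, and the $k$-th marginals of $\X_n$ and $\X$ are within $1/k$ in the bounded Lipschitz distance. Use the $k$-th construction for $\nu_k\leqslant n<\nu_{k+1}$, and the constant family for $n<\nu_1$. This sequence is admissible and has the required limit marginals. By part (a), it converges in $\ell^\infty(\cA)$.

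\underline{Corollary~\ref{cor:optimal}.} Let $\cA'\subset\cA$ be a finite $\eta$-net for $P(A\triangle A')$. By part (a), uniform integrability and Lemma~\ref{lem:harge},
\begin{align}
\limsup_{n\to\infty}\ \E\Big[\max_{A\in\cA'}|\X_n(A)|\Big]\leqslant\E\Big[\max_{A\in\cA'}|\G_P(A)|\Big].
\end{align}
Add \eqref{eq:equi} and let $\eta\to0$. For equality, take $\X=\G_P$ in part (b) and apply Fatou's lemma. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

Let $p=d^{-2/3}$ and $A_j=\{x:x_j=1\}$. Let $P_\theta$ be the product measure on $\{0,1\}^d$ whose biases $P_\theta(A_j)$ are independent $\mathsf{Beta}(np,n(1-p))$ variables. In logit coordinates their law has strength $n$, and $\bar P$ is the product measure with biases $p$.

As $p\to0$, the normalizing factor $1/B(np,n(1-p))$ is asymptotic to $np$. For fixed $0<\epsilon<1$ and small $p$, each bias therefore exceeds $1-\epsilon$ with probability at least $c(n,\epsilon)p$, where $c(n,\epsilon)>0$. Since $dp\to\infty$, the largest bias tends to one in probability. This gives the first limit.

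Write $D=\sum_i\omega_i\delta_{X_i}$, where the $X_i$ are independent draws from $\bar P$~\cite{sethuraman}. The weights are independent of the atoms, their law depends only on $n$, and $\E[\sum_i\omega_i^2]=1/(n+1)$. For fixed $m$, the probability that some $A_j$ contains two of $X_1,\dots,X_m$ is at most $m^2dp^2\to0$. Outside this event, $\max_jD(A_j)\leqslant\max_i\omega_i+\sum_{i>m}\omega_i$. Let $d\to\infty$ and then $m\to\infty$, and use $\E[\max_i\omega_i]\leqslant(n+1)^{-1/2}$. This gives the second limit.

Finally, $w(\cA,\bar P)\leqslant\sqrt{2p\log(2d)}=o(1/\log d)$. \qed

\section{Conclusion}\label{sec:conclusion}

The beta posterior concentrates like an empirical frequency. We showed that this analogy extends to entire VC classes of events, in every exponential family with a log-concave prior. The dimension enters only through a term of order $V\log^2(dn)\log(n)/n$, and for admissible sequences the Brownian bridge is the extreme limit. It remains open whether $\E[Z]\leqslant C\sqrt{V/n}$ holds with no condition on $d$.

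\begin{thebibliography}{99}

\bibitem{belomestny} D.~Belomestny, P.~M\'enard, A.~Naumov, D.~Tiapkin, and M.~Valko, \emph{Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms}, arXiv:2304.03056 (2023).

\bibitem{bobkov} S.~G. Bobkov and M.~Ledoux, \emph{From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities}, Geom. Funct. Anal. \textbf{10} (2000).

\bibitem{bochkina} N.~A. Bochkina and P.~J. Green, \emph{The Bernstein--von Mises theorem and nonregular models}, Ann. Statist. \textbf{42} (2014).

\bibitem{borell} C.~Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat. \textbf{12} (1974).

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{bousquet} O.~Bousquet, \emph{A Bennett concentration inequality and its application to suprema of empirical processes}, C. R. Math. \textbf{334} (2002).

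\bibitem{bl} H.~J. Brascamp and E.~H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems}, J. Funct. Anal. \textbf{22} (1976).

\bibitem{castillo} I.~Castillo and R.~Nickl, \emph{On the Bernstein--von Mises phenomenon for nonparametric Bayes procedures}, Ann. Statist. \textbf{42} (2014).

\bibitem{cifarelli} D.~M. Cifarelli and E.~Regazzini, \emph{Distribution functions of means of a Dirichlet process}, Ann. Statist. \textbf{18} (1990).

\bibitem{dy} P.~Diaconis and D.~Ylvisaker, \emph{Conjugate priors for exponential families}, Ann. Statist. \textbf{7} (1979).

\bibitem{dolera} E.~Dolera, S.~Favaro, and M.~Giordano, \emph{Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families}, arXiv:2608.11130 (2026).

\bibitem{eldan} R.~Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. \textbf{23} (2013).

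\bibitem{eldanlehec} R.~Eldan and J.~Lehec, \emph{Bounding the norm of a log-concave vector via thin-shell estimates}, Lecture Notes in Math. \textbf{2116}, Springer, 2014.

\bibitem{elder} S.~Elder, \emph{Bayesian adaptive data analysis guarantees from subgaussianity}, arXiv:1611.00065 (2016).

\bibitem{fkk} M.~Fujisaki, G.~Kallianpur, and H.~Kunita, \emph{Stochastic differential equations for the non linear filtering problem}, Osaka J. Math. \textbf{9} (1972).

\bibitem{ghosal} S.~Ghosal, \emph{Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity}, J. Multivariate Anal. \textbf{74} (2000).

\bibitem{harge} G.~Harg\'e, \emph{A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces}, Probab. Theory Related Fields \textbf{130} (2004).

\bibitem{haussler} D.~Haussler, \emph{Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension}, J. Combin. Theory Ser. A \textbf{69} (1995).

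\bibitem{henzi} A.~Henzi and L.~D\"umbgen, \emph{Various new inequalities for beta distributions}, arXiv:2202.06718 (2023 version).

\bibitem{ivv} P.~Ivanisvili, R.~van Handel, and A.~Volberg, \emph{Rademacher type and Enflo type coincide}, Ann. of Math. \textbf{192} (2020).

\bibitem{lv} L.~Lov\'asz and S.~Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms \textbf{30} (2007).

\bibitem{marchal} O.~Marchal and J.~Arbel, \emph{On the sub-Gaussianity of the Beta and Dirichlet distributions}, Electron. Commun. Probab. \textbf{22} (2017).

\bibitem{maurey} B.~Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal. \textbf{1} (1991).

\bibitem{perrault} P.~Perrault, D.~Belomestny, P.~M\'enard, \'E.~Moulines, A.~Naumov, D.~Tiapkin, and M.~Valko, \emph{A new bound on the cumulant generating function of Dirichlet processes}, arXiv:2409.18621 (2024).

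\bibitem{pisier} G.~Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. \textbf{1206}, Springer, 1986.

\bibitem{prekopa} A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973).

\bibitem{ray} K.~Ray and A.~van der Vaart, \emph{On the Bernstein--von Mises theorem for the Dirichlet process}, arXiv:2008.01130 (2020).

\bibitem{sethuraman} J.~Sethuraman, \emph{A constructive definition of Dirichlet priors}, Statist. Sinica \textbf{4} (1994).

\bibitem{skorski} M.~Skorski, \emph{Bernstein-type bounds for beta distribution}, arXiv:2101.02094 (2021).

\bibitem{talagrand} M.~Talagrand, \emph{New concentration inequalities in product spaces}, Invent. Math. \textbf{126} (1996).

\bibitem{vdvw} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak convergence and empirical processes}, Springer, 1996.

\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. \textbf{16} (1971).

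\end{thebibliography}

\end{document}
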